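\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dw}{d_{\mathrm w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gi}{\Gamma^{-1}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Sharp Spectral Thresholds for Identifiability and Stability:\\
The Effective Rank of the Inverse Fisher Matrix Replaces the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
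\maketitle

\begin{abstract}
How large must the least eigenvalue $\lambda$ of the Fisher matrix $\Gamma$ be for a likelihood with $d$ parameters and $n$ observations to have a stable local optimum? Huang (2025) proposed the threshold $\sqrt{d/n}$. For correctly specified smooth models with light-tailed derivatives, we prove that the threshold is $\sqrt{\dw/n}$, where $\dw=\lambda\tr\Gi\in[1,d]$. With one weak direction this lowers the requirement from $\sqrt{d/n}$ to $d/n+n^{-1/2}$. Above the threshold, the empirical risk satisfies a Polyak--\L{}ojasiewicz inequality with a constant of the optimal order $\lambda$, on a ball whose radius has the optimal order $\sqrt\lambda$. It need not be convex there. Below the threshold, no estimator improves on the radius of that ball by more than a constant factor, and for every Fisher spectrum there is a model in which the inequality fails. The upper and lower thresholds agree up to a constant in the spectrum, the sample size and the confidence level.
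\end{abstract}

\section{Introduction}

A nearly singular Fisher matrix does more than inflate the variance of an estimator. When the sample is too small, noise overturns the curvature of the likelihood in its flattest direction, and the optimum near the true parameter can become a saddle. Classical asymptotics say that this eventually stops happening, but not when.

\medskip\noindent\textbf{Our goal.}
We want the critical sample size as a function of the Fisher spectrum. The main theorem of Huang \cite{huang} compares $\lambda=\lambda_{\min}(\Gamma)$ with a fluctuation level $\Lambda^*\asymp\sqrt{(d+\log(1/\delta))/n}$. It asserts a Polyak--\L{}ojasiewicz (PL) inequality with constant $(\lambda-\Lambda^*)^2/L_{\mathrm{sm}}$ when $\lambda\ge2\Lambda^*$, where $L_{\mathrm{sm}}$ is a smoothness constant. It asserts the loss of both PL geometry and identifiability when $\lambda\le\Lambda^*/2$. This criterion charges the same price for every parameter, however well that parameter is determined.

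\medskip\noindent\textbf{Main result.}
We show that an eigendirection with eigenvalue $\lambda_j$ should be counted with weight $\lambda/\lambda_j$. The threshold is
\[
\lambda\asymp\Lambda:=\sqrt{\frac{\dw+\log(1/\delta)}{n}},\qquad \dw:=\sum_{j=1}^d\frac{\lambda}{\lambda_j}.
\]
At fixed confidence, stability is therefore guaranteed as soon as the Cram\'er--Rao bound $\tr\Gi/n$ is a small multiple of $\lambda$. For no spectrum can this condition be weakened by more than a constant (Theorem~\ref{thm:main}).

\medskip\noindent\textbf{Key advances.}
First, the sample size falls from $d/\lambda^2$ to $\dw/\lambda^2$, a gain of up to a factor $d$, and there is no logarithm in $n$ or $d$. Second, the PL constant rises from order $\lambda^2/L_{\mathrm{sm}}$ to $\lambda/2$, and near the optimum the best constant is $\lambda+O(\Lambda)$. Third, we prove a matching converse for every spectrum. Our hypotheses differ from those of \cite{huang}, and some change is unavoidable, because the PL claims made there do not follow from the assumptions made there (Example~D).

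\medskip\noindent\textbf{Implications.}
Between the two thresholds the risk can be nonconvex within one statistical error of the truth (Proposition~\ref{prop:limits}). This range is out of reach of arguments that establish convexity on a confidence region around the true parameter. Gradient descent nevertheless converges linearly throughout it.

\section{Related Work}

\paragraph{Statistical Identifiability.}
Likelihood theory in growing dimension was developed by Portnoy \cite{portnoy} and, in finite samples, by Spokoiny \cite{spok12,spok22}. Spokoiny's expansions require the expected log-likelihood to be nearly quadratic on a Fisher ellipsoid, of radius $\sqrt{d/n}$ in the unpenalized case. In our class this can require $n\gtrsim d/\lambda^2$, as the model of Proposition~\ref{prop:limits}(ii) shows. Ge et al.\ \cite{ge} prove upper and lower risk bounds of trace type, after a polynomial burn-in and assuming a unique local minimum. Shekhtman et al.\ \cite{shek} obtain nearly instance-optimal errors by Hellinger localization. Convex linear prediction has its own theory \cite{ob}. For logistic regression, \cite{clm} uses the structure of the model to get conditions that can be weaker than ours.

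\paragraph{Spectral Phase Transitions.}
In the symmetric two-component Gaussian mixture at small separation, all Fisher eigenvalues are comparable. Wu and Zhou \cite{wz} prove convergence of randomly initialized EM to the maximum likelihood estimator there when $\lambda\gtrsim\sqrt{d\log^3n/n}$. The interaction of one parameter with many nuisance parameters is a classical subject \cite{ns,bekker}, and Andrews and Mikusheva \cite{am} relate weak identification to curvature. Our $\dw$ is the effective rank, in the sense of \cite{kl}, of $\Gi$. It differs from the effective dimension of \cite{spok22,ob}, which equals $d$ in every correctly specified unpenalized model.

\paragraph{Algorithmic Stability and Landscapes.}
The PL inequality and its relation to weakened forms of convexity are surveyed in \cite{kns}. The closest general landscape theorem is that of Mei, Bai and Montanari \cite{mbm}, who prove uniform convergence of gradients and Hessians at rate $\sqrt{d\log n/n}$. When third derivatives are of order one, their Theorem~2(b) locates the empirical minimizer for $n\gtrsim d\log n/\lambda^4$. Their setting is broader than ours, since it covers general losses and global landscapes.

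\paragraph{Positioning.}
We know of no earlier general PL guarantee that goes below $d/\lambda^2$ samples, and of no converse for each spectrum. Several tools are borrowed. The identities for derivatives of the likelihood are Bartlett's \cite{bartlett}. The splitting of the Hessian into a part along the score and a part orthogonal to it is Efron's \cite{efron}. That the orthogonal part governs the observed information in fixed dimension goes back to Efron and Hinkley \cite{eh}. We make this cancellation quantitative for ill-conditioned models in high dimension, and combine it with convexity along rays.

\section{Preliminaries}

\paragraph{Setup and Notation.}
Let $P_\theta$ have density $p_\theta$, where $\theta\in\R^d$. Put $\ell(\theta;x)=-\log p_\theta(x)$ and $L(\theta)=\En\ell(\theta;X)$, where $\En$ averages over $X_1,\dots,X_n$. Regression models are included by absorbing the law of the covariates into the dominating measure. Unmarked expectations are under $P_{\theta^*}$. The score is $s=-\nabla\ell(\theta^*;X)$, and $\Gamma=\E ss^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d=\lambda>0$.

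We write $|u|$ for the Euclidean norm, $|u|_A^2=u^\top Au$, $A[u,v]=u^\top Av$, and $\|Y\|_q$ for the $L^q$ norm. The closed ball of radius $\rho$ about $\theta^*$ is $B_\rho$. For $\delta\in(0,1)$ set
\[
t=\log\frac1\delta,\qquad \dw=\lambda\tr\Gi,\qquad \Lambda=\sqrt{\frac{\dw+t}{n}},\qquad
\eps=\frac{\Lambda}{\sqrt\lambda}=\sqrt{\frac{\tr\Gi}{n}+\frac{t}{n\lambda}}.
\]
We call the sample \emph{stable} if, for some $\rho\in(0,1]$ and $\mu>0$, the minimum of $L$ over $B_\rho$ is attained at an interior point $\hat\theta$ and
\begin{equation}\label{eq:PL}
\tfrac12|\nabla L(\theta)|^2\ge\mu\bigl(L(\theta)-L(\hat\theta)\bigr)\qquad\text{for all }\theta\in B_\rho .
\end{equation}
This is the usual PL inequality. It implies the version in \cite{huang}, which has $L(\theta^*)$ in place of $L(\hat\theta)$.

\paragraph{Assumptions.}
Fix $K\ge1$. The letters $c,C$ denote positive constants that depend only on $K$.
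\begin{itemize}[leftmargin=3em]
\item[(H1)] \textbf{Correct specification.} The $X_i$ are i.i.d.\ from $P_{\theta^*}$. For every $x$, the map $\theta\mapsto p_\theta(x)$ is positive and $C^3$ on a neighborhood of $B_1$.

\emph{Interpretation:} the radius $1$ only fixes the unit of length.

\item[(H2)] \textbf{Directional tails.} For every unit vector $u$, every $\theta\in B_1$ and $k=1,2,3$,
\[
\E\exp\bigl(K^{-2}|\nabla^k\ell(\theta;X)[u,\dots,u]|^{2/k}\bigr)\le2 .
\]
\emph{Interpretation:} a $k$th derivative behaves like the $k$th power of a sub-Gaussian variable. The cases $k=1,2$ correspond to the noise assumptions of \cite{mbm}.

\item[(H3)] \textbf{Hessian envelope.} For every unit vector $u$,
\[
\E\exp\Bigl(K^{-2}\sup_{\theta\in B_1}|\nabla^2\ell(\theta;X)[u,u]|\Bigr)\le2 .
\]
\emph{Interpretation:} the direction is fixed before the supremum is taken, so $K$ need not grow with $d$. For instance, logistic regression with sub-Gaussian covariates $x$ satisfies (H2) and (H3), since its $k$th derivative along $u$ is at most $|\langle x,u\rangle|^k$ in absolute value.
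\end{itemize}

\paragraph{Frequently Used Consequences.}
\begin{itemize}[leftmargin=3em]
\item[(C1)] \emph{Moments.} By (H2) and polarization, $\|\nabla^k\ell(\theta;X)[u_1,\dots,u_k]\|_q\le Cq^{k/2}|u_1|\cdots|u_k|$ for $q\ge1$, $k\le3$ and $\theta\in B_1$.
\item[(C2)] \emph{Scales.} Jensen's inequality gives $\lambda_1\le K^2$. Hence $\sqrt\lambda\,|u|\le|u|_\Gamma\le K|u|$ and $(d+t)/n\le K^2\eps^2$. Also $\eps/\sqrt\lambda=\Lambda/\lambda$.
\item[(C3)] \emph{Correlation with the score.} By Cauchy--Schwarz, $|\E[\langle s,u\rangle Y]|\le|u|_\Gamma\|Y\|_2$ for every $Y\in L^2$.
\end{itemize}

\paragraph{Role in the Paper.}
Fact (C1) bounds remainders in the Euclidean norm, and (C2) shows that errors of size $d/n$ are affordable. Fact (C3) replaces one Euclidean norm by a Fisher norm in each leading term, which gains a factor $\sqrt\lambda$ in the weak directions.

\section{Main Theoretical Results}

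We state the threshold first, then refine its two converses, and finally show what cannot be strengthened. Complete proofs are in the appendix.

\subsection{The Threshold for an Arbitrary Fisher Spectrum}

\begin{theorem}[Sharp finite-sample spectral threshold]\label{thm:main}
There are positive constants $c_0\le1/(2K)$, $c_1$, $C_0$, $C_1$, $C_2$, depending only on $K$, for which the following holds with $r=c_0\sqrt\lambda$.

\smallskip\noindent\textbf{Above the threshold.} Assume \textup{(H1)--(H3)} and $\lambda\ge C_0\Lambda$. With probability at least $1-\delta$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $L$ has exactly one stationary point $\hat\theta$ in $B_r$. It minimizes $L$ over $B_r$, and
\[
|\hat\theta-\theta^*|\le C_1\eps\le r/4,\qquad |\hat\theta-\theta^*-\Gi\En s|_\Gamma\le C_1\eps^2 .
\]
\item For every $\theta\in B_r$,
\[
\tfrac12|\nabla L(\theta)|_{\Gi}^2\ge(1-\eta)\bigl(L(\theta)-L(\hat\theta)\bigr),\qquad
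\eta:=C_2\,\frac{\eps+|\theta-\theta^*|}{\sqrt\lambda}\le\frac12 .
\]
In particular, \eqref{eq:PL} holds on $B_r$ with $\mu=\lambda/2$. The largest $\mu$ for which it holds on $B_{2C_1\eps}$ satisfies $|\mu-\lambda|\le C\Lambda$.
\item Gradient descent with step $\gamma\in(0,c_1]$, started in $B_{r/2}$, stays in $B_r$ and satisfies
$|\theta_k-\hat\theta|^2\le(1-\gamma\lambda/2)^k|\theta_0-\hat\theta|^2$.
\end{enumerate}

\noindent\textbf{Below the threshold.}
\begin{enumerate}[label=\textup{(\alph*)},start=4]
\item In every model satisfying \textup{(H1)--(H3)} with $\lambda\le\sqrt{\dw/n}$, every estimator $\tilde\theta$ has
$\sup_{\theta\in B_r}\E_\theta|\tilde\theta-\theta|^2\ge cr^2$.
\item There are absolute constants $K_0$ and $\delta_0>0$ with the following property. For every matrix $0\prec\Gamma\preceq I$, every $\delta\le\delta_0$ and every $n$ such that $\lambda\le\Lambda/30$, some model with Fisher matrix $\Gamma$ satisfies \textup{(H1)--(H3)} with $K=K_0$ and has an unstable sample with probability greater than $\delta$.
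\end{enumerate}
\end{theorem}

\paragraph{Intuition.}
Moving a Fisher distance $\sqrt{d/n}$ from $\theta^*$ can change the curvature in a weak direction by $\sqrt{d/n}$. This is why convexity needs $\lambda\gtrsim\sqrt{d/n}$. The estimator, however, moves in one particular random direction. The change of curvature along that move cancels the part of the Hessian noise that is correlated with the score. What remains has relative size $\Lambda/\lambda$. Moreover, the PL inequality only needs curvature along rays from $\hat\theta$, and a ray that travels far in the Fisher metric has large curvature of its own.

\paragraph{Proof sketch.}
We expand the Hessian to first order, with a uniform error $O(|\theta-\theta^*|^2+\eps^2)$. At the point $\theta^*+\Gi\En s$, the cancellation reduces the main term of the gradient to a centered quadratic statistic. This places a stationary point within Fisher distance $O(\eps^2)$ of that point. Fact (C3) then gives strong convexity along each ray from it. Parts (d) and (e) follow from the next two results.

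\paragraph{Remarks.}
Since $\dw\le d$, the threshold is never of larger order than the one in \cite{huang}. The condition $\Gamma\preceq I$ in (e) is a normalization, by (C2). The model in (e) is a Gaussian with a quadratic mean map, one coefficient of which is chosen according to $n$. Bounds on further derivatives therefore cannot lower the threshold.

\subsection{The Probability of Instability}

Fix $K\ge K_0$. Let $\mathfrak p(n,\Gamma)$ be the supremum of the probability of an unstable sample over all models that satisfy (H1)--(H3) and have Fisher matrix $\Gamma$.

\begin{theorem}[Worst-case failure probability]\label{thm:prob}
For every $0\prec\Gamma\preceq I$,
\begin{align*}
\mathfrak p(n,\Gamma)&\ge1-4e^{-\dw/800}&&\text{if }n\lambda^2\le\dw/400,\\
\mathfrak p(n,\Gamma)&\ge c\,e^{-9n\lambda^2}&&\text{for all }n,\\
\mathfrak p(n,\Gamma)&\le e^{-n\lambda^2/(2C_0^2)}&&\text{if }n\lambda^2\ge2C_0^2\dw .
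\end{align*}
The constant $c$ in the second line is absolute.
\end{theorem}

\paragraph{Intuition.}
Let the data contain a noisy observation of $\sum_{j<d}\theta_j^2-\theta_d^2$, where $\theta_d$ is the weakest coordinate. Estimation noise inflates the sum by about $\tr\Gi/n$. The likelihood can compensate by moving $\theta_d$ in either direction, and it does so once the inflation exceeds a multiple of $\lambda$. The stationary point nearest to $\theta^*$ is then a saddle.

\paragraph{Remarks.}
For large $\dw$, the failure probability passes from exponentially close to one to exponentially close to zero as $n$ crosses a constant-factor window around $\dw/\lambda^2$.

\subsection{Local Identifiability}

\begin{proposition}[Minimax risk on the basin]\label{prop:minimax}
Under \textup{(H1)--(H3)}, for every $n$ and every $0<\rho\le r$,
\[
\inf_{\tilde\theta}\sup_{\theta\in B_\rho}\E_\theta|\tilde\theta-\theta|^2\ \ge\
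\left[\Bigl(1+\frac{C\rho}{\sqrt\lambda}\Bigr)^2\frac{n}{\tr\Gi}+\frac{\pi^2}{\rho^2}\right]^{-1}.
\]
\end{proposition}

\paragraph{Remarks.}
This is an application of the van Trees inequality \cite{gl}. The converse in \cite{huang} asserts two indistinguishable parameters at some positive distance, which any continuous model has at any $n$. Here the distance is quantified. Below the threshold it is comparable to the whole basin. Above the threshold it matches, at fixed confidence, the order of the error in Theorem~\ref{thm:main}(a).

\subsection{Optimality of the Radius and Failure of Convexity}

\begin{proposition}\label{prop:limits}
The following hold for suitable models satisfying \textup{(H1)--(H3)} with $K=K_0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $0\prec\Gamma\preceq I$ there is a model in which $P_\theta=P_{\theta^*}$ for some $\theta$ with $|\theta-\theta^*|=2\sqrt\lambda$. Whenever Theorem~\ref{thm:main}\textup{(a)} holds in this model, \eqref{eq:PL} fails on $B_{2\sqrt\lambda}$ for every $\mu>0$.
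\item Let $2\le d\le n$, $\Gamma=\diag(1,\dots,1,\lambda)$ and $\lambda\le\frac14\sqrt{d/n}$. There are a model and a point $\theta$ with $|\theta-\theta^*|=|\theta-\theta^*|_\Gamma=\frac12\sqrt{d/n}$ such that $\E\nabla^2L(\theta)$ has a negative eigenvalue. So does $\nabla^2L(\theta)$, with probability at least $1-e^{-d/32}$.
\end{enumerate}
\end{proposition}

\paragraph{Remarks.}
By (i), the radius in Theorem~\ref{thm:main} has the largest possible order. By (ii), the theorem would be false with convexity in place of the PL inequality.

\section{Examples: The Threshold in Concrete Models}

\paragraph{Example A: A few weak directions.}
Suppose $k$ eigenvalues equal $\lambda\le1$ and the others equal $1$. Then $\dw\asymp k+d\lambda$, and at fixed confidence the threshold is $\lambda\asymp\sqrt{k/n}+d/n$. For $k=d$ this is the rate $\sqrt{d/n}$. For $k=1$ and $d\le\sqrt n$ it is $n^{-1/2}$, as if there were no other parameters.

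\paragraph{Example B: A Gaussian mixture with unknown weight.}
Let $P_\theta=(1-w)N(0,I)+wN(m,I)$, with $w=(1+e^{-a})^{-1}$ and $\theta=(a,m)\in\R\times\R^{d-1}$. Take $\theta^*=(0,\alpha e_1)$ with $0<\alpha\le1$. The appendix shows that $K$ is absolute, $\lambda\asymp\alpha^4$ and $\lambda_{d-1}\ge c$. Theorem~\ref{thm:main} therefore applies once
\[
n\ge C\bigl(d\,\alpha^{-4}+(1+t)\,\alpha^{-8}\bigr).
\]
The condition $\lambda\gtrsim\sqrt{d/n}$ asks for $n\gtrsim d\alpha^{-8}$. At $\alpha=d^{-1/4}$ the requirement drops from $d^3$ to $d^2$.

\paragraph{Example C: The symmetric Gaussian mixture.}
Let $P_\theta=\frac12N(\theta,I)+\frac12N(-\theta,I)$ and $|\theta^*|=\alpha\le1$. Again $K$ is absolute, and $\lambda\ge c\alpha^2$. For $n\ge C(d+t)/\alpha^4$ we obtain a PL basin of radius $c\alpha$ and the error bound $C\alpha^{-1}\sqrt{(d+t)/n}$. These are the scales of \cite[Theorem~2]{wz} without the logarithms. That theorem also treats random initialization, which ours does not.

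\paragraph{Example D: Why the hypotheses had to change.}
The assumptions of \cite{huang} are a Lipschitz gradient, concentration of $\En ss^\top$, and a quadratic upper bound on the Kullback--Leibler divergence. Consider
\[
P_\theta=N\bigl(\omega^{-1}(\cos\omega\theta,\sin\omega\theta),I_2\bigr),\qquad\theta^*=0,\quad\omega\ge4 .
\]
The score is standard normal, so $\Gamma=1$, and $\mathrm{KL}(P_\theta\|P_0)\le\theta^2/2$. Up to a constant, $L(\theta)=-\omega^{-1}|\En X|\cos(\omega\theta-\vartheta)$ for a random phase $\vartheta$. Thus $|L''|\le\omega|\En X|\to1$, and for large $n$ those assumptions hold on $B_1$ with absolute constants and $\lambda\ge2\Lambda^*$. Yet $L$ has a global maximum within $\pi/\omega$ of $0$. There $L'=0$ and, almost surely, $L>L(0)$, so no PL inequality holds on $B_1$.

In the other direction, the model $N(\Gamma^{1/2}\theta,I)$ has a quadratic risk, which satisfies the PL inequality on $\R^d$ with $\mu=\lambda$ for every $n$. A converse for PL geometry must therefore be a worst-case statement, as Theorem~\ref{thm:main}(e) is.

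\section{Discussion}

\paragraph{Synthesis.}
Two lengths decide the outcome. The Fisher metric changes little over distances small compared with $\sqrt\lambda$, and the statistical error is $\sqrt{\tr\Gi/n}$. The threshold is the point at which these lengths are comparable.

\paragraph{Scope and limitations.}
The results are local, so $\hat\theta$ need not be the global maximizer of the likelihood. The proof uses correct specification and light tails. The instability bounds are worst-case over models with a given Fisher matrix, and a particular model may be stable earlier. We determine the threshold up to a constant factor and do not identify the constant.

\paragraph{Outlook.}
It remains open whether (H3) can be dropped, and whether a robust loss attains the same threshold under finitely many moments.

\section{Conclusion}

For smooth, correctly specified models with light-tailed derivatives, the sample size that guarantees a stable local likelihood with probability $1-\delta$, for small $\delta$, is of exact order
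\[
\frac{\tr\Gi}{\lambda}+\frac{\log(1/\delta)}{\lambda^2}.
\]
The first term is of order $d/\lambda^2$ only when a constant fraction of the Fisher eigenvalues are comparable to the least one.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\section*{Proof Roadmap and Dependencies}

\begin{center}
\begin{tabular}{lll}
\toprule
Result & Uses & Conclusion\\
\midrule
Lemma~\ref{lem:pop} & (H1), (H2) & Expansion of the population Hessian\\
Lemma~\ref{lem:unif} & (H1)--(H3) & Uniform bound on the empirical remainder\\
Lemmas~\ref{lem:gauss}, \ref{lem:noise} & (H1), (H2) & Noise at $\theta^*$ in terms of $\dw$\\
Theorem~\ref{thm:main}(a)--(c) & Lemmas~\ref{lem:pop}--\ref{lem:noise} & PL geometry\\
Theorems~\ref{thm:prob}, \ref{thm:main}(e) & A quadratic model & Instability\\
Proposition~\ref{prop:minimax}, Theorem~\ref{thm:main}(d) & Lemma~\ref{lem:pop} & Minimax bound\\
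\bottomrule
\end{tabular}
\end{center}

We use Bernstein's inequality in the following form \cite[Theorem~2.10]{blm}. Say that $Y$ has \emph{parameters} $(\sigma,b)$ if $\E|Y|^k\le\frac12k!\,\sigma^2b^{k-2}$ for all integers $k\ge2$. For independent copies $Y_i$ and any $I\subset\{1,\dots,n\}$, the sum $\Sigma=n^{-1}\sum_{i\in I}(Y_i-\E Y)$ then satisfies, for $x>0$ and $q\ge1$,
\begin{equation}\label{eq:bern}
\Pbb\Bigl(|\Sigma|>\sigma\sqrt{2x/n}+bx/n\Bigr)\le2e^{-x},\qquad
\|\Sigma\|_q\le C\bigl(\sigma\sqrt{q/n}+bq/n\bigr).
\end{equation}
The second bound follows by integrating the first.

\section*{Preliminaries}
\subsection*{(a) Definitions and Statements}

Translate so that $\theta^*=0$, and write $h$ for a point of $B_1$. Let $s(h)$ and $H(h)$ be the gradient and Hessian of $\log p_h(X)$, with $s=s(0)$ and $H=H(0)$. Subscripts denote directions, so $s_u=\langle s,u\rangle$ and $H_{uv}=H[u,v]$. Define deterministic linear maps $J$ and $\cT$, from vectors to symmetric matrices, by
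\begin{align}
J(w)[u,v]&=\E[s_wH_{uv}],\notag\\
\cT(w)[u,v]&=J(w)[u,v]+\E[s_uH_{vw}+s_vH_{uw}+s_us_vs_w].\label{eq:T}
\end{align}
When a vector in such an expectation depends on the sample, it is held fixed and the expectation is over a fresh observation. By (C1) and (C3),
\begin{equation}\label{eq:J}
\op{J(w)}\le C|w|_\Gamma,\qquad\op{\cT(w)}\le C|w| .
\end{equation}
The linearized estimator and the part of the Hessian orthogonal to the score are
\[
z=\Gi\En s,\qquad N=H+\Gamma-J(\Gi s),\qquad\bar N=\En N .
\]

\begin{lemma}[Population expansion]\label{lem:pop}
We have $\E s=0$ and $\E H=-\Gamma$. For $|h|<1$,
\[
\op{-\E H(h)-\Gamma-\cT(h)}\le C|h|^2 .
\]
The score at $h$ is centered under $P_h$, and its covariance satisfies $\Gamma(h)\preceq(1+C|h|/\sqrt\lambda)^2\,\Gamma$.
\end{lemma}

\begin{lemma}[Uniform remainder]\label{lem:unif}
With probability at least $1-\delta/2$, for all $|h|\le1$,
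\[
\op{(\En-\E)(H(h)-H)}\le C\Bigl(|h|^2+\frac{d+t}{n}\Bigr).
\]
\end{lemma}

\begin{lemma}[From directions to norms]\label{lem:gauss}
Let $q\ge2$ and $M_q=(\dw+q)/(q\lambda)$. Let $V$ be a random vector and $A$ a random matrix.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\|\langle V,u\rangle\|_q\le a|u|$ for all $u$, then $\bigl\||V|_{\Gi}\bigr\|_q\le Ca\sqrt{M_q}$.
\item If $\|A[u,v]\|_q\le a|u||v|$ for all $u,v$, then $\bigl\|\op{\Gamma^{-1/2}A\Gamma^{-1/2}}\bigr\|_q\le CaM_q$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Noise at the true parameter]\label{lem:noise}
If $\lambda\ge\Lambda$, then with probability at least $1-\delta/2$,
\[
|z|\le C\eps,\qquad\op{\Gamma^{-1/2}\bar N\Gamma^{-1/2}}\le C\eps/\sqrt\lambda,\qquad|\bar Nz|_{\Gi}\le C\eps^2 .
\]
\end{lemma}

\subsection*{(b) Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
\step{Step 1: Bartlett identities.}
Let $Z_h=p_h(X)/p_0(X)$. Since $\log Z_h=\int_0^1s_h(\tau h)\,d\tau$, Jensen's inequality and (H2) give $\E\exp((\log Z_h)^2/K^2)\le2$. Every fixed moment of $Z_h$ is thus bounded uniformly on $B_1$.

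By (C1), the entries of $\nabla Z_h=Z_hs(h)$ and $\nabla^2Z_h=Z_h(H(h)+s(h)s(h)^\top)$ are bounded in $L^2$. They are also pointwise continuous in $h$, hence continuous in $L^1$. The fundamental theorem of calculus and Fubini's theorem now allow us to differentiate $\E Z_h=1$ twice:
\begin{equation}\label{eq:bartlett}
\E[Z_hs(h)]=0,\qquad\E\bigl[Z_h\bigl(H(h)+s(h)s(h)^\top\bigr)\bigr]=0 .
\end{equation}

\step{Step 2: Expansion.}
Fix a unit vector $u$. By \eqref{eq:bartlett},
\[
-\E H_{uu}(h)=\E[Z_hs_u(h)^2]+\E[(Z_h-1)H_{uu}(h)] .
\]
Taylor's formula with integral remainder, Minkowski's inequality and (C1) give, with errors measured in $L^4$,
\[
Z_h=1+s_h+O(|h|^2),\qquad s_u(h)=s_u+H_{uh}+O(|h|^2),\qquad H_{uu}(h)=H_{uu}+O(|h|).
\]
Substituting and using H\"older's inequality,
\[
-\E H_{uu}(h)=|u|_\Gamma^2+\E[s_hs_u^2+2s_uH_{uh}+s_hH_{uu}]+O(|h|^2).
\]
The middle term is $\cT(h)[u,u]$.

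\step{Step 3: The Fisher matrix at $h$.}
The derivative in $\tau$ of $Z_{\tau h}^{1/2}s_u(\tau h)$ is $Z_{\tau h}^{1/2}\bigl(H_{uh}(\tau h)+\frac12s_u(\tau h)s_h(\tau h)\bigr)$. Its $L^2$ norm is at most $C|h||u|$. Hence
$|u|_{\Gamma(h)}=\|Z_h^{1/2}s_u(h)\|_2\le|u|_\Gamma+C|h||u|$, and (C2) finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unif}]
Fix a unit vector $u$, a radius $\rho\in(0,1]$ and $x\ge d$. Put
\[
Y_h=H_{uu}(h)-H_{uu},\qquad G=K^{-2}\sup_{|h|\le1}|H_{uu}(h)| .
\]
We first show that, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:fixed}
\sup_{|h|\le\rho}|(\En-\E)Y_h|\le C(\rho^2+x/n).
\end{equation}

\step{Step 1: Observations with a large envelope.}
Let $G'=G\mathbf 1\{G>\rho^{-2}\}$. By (H3),
\[
\E e^{G'/2}\le1+2e^{-1/(2\rho^2)}\le1+4\rho^2 .
\]
Thus $\E G'\le8\rho^2$, and Chernoff's bound gives $\En G'\le8\rho^2+2x/n$ with probability at least $1-e^{-x}$. Since $|Y_h|\mathbf 1\{G>\rho^{-2}\}\le2K^2G'$ for all $h$, this part of $Y_h$ obeys \eqref{eq:fixed}.

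\step{Step 2: Increments of the other part.}
Let $Y_h'=Y_h\mathbf 1\{G\le\rho^{-2}\}$. Take $h,h'\in B_\rho$ with $|h-h'|\le\alpha\rho$, and put $D=Y_h'-Y_{h'}'$. Then $|D|\le2K^2\rho^{-2}$, and $\|D\|_q\le Cq^{3/2}\alpha\rho$ by (C1). The geometric mean of these bounds, with weights $1/3$ and $2/3$, gives $\|D\|_q\le Cq\alpha^{2/3}$. For $k\ge3$ it follows that
\[
\E|D|^k\le\|D\|_4^2\,\|D\|_{2k-4}^{k-2}\le C(\alpha\rho)^2(Ck\alpha^{2/3})^{k-2}.
\]
So $D$ has parameters $(C\alpha\rho,C\alpha^{2/3})$.

\step{Step 3: Chaining.}
Let $\mathcal N_j$ be a $2^{-j}\rho$-net of $B_\rho$ with at most $(3\cdot2^j)^d$ points, and $\mathcal N_0=\{0\}$. For $j\ge1$ there are at most $e^{4jd}$ pairs in $\mathcal N_j\times\mathcal N_{j-1}$. Apply \eqref{eq:bern} at level $6jx$ to each pair at distance at most $3\cdot2^{-j}\rho$. The total failure probability is at most $\sum_{j\ge1}2e^{-2jx}\le e^{-x}$.

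The process $h\mapsto(\En-\E)Y_h'$ is continuous and vanishes at $0$. Telescoping along nearest net points bounds its absolute value on $B_\rho$ by
\[
C\sum_{j\ge1}\Bigl(2^{-j}\rho\sqrt{jx/n}+2^{-2j/3}jx/n\Bigr)\le C\bigl(\rho\sqrt{x/n}+x/n\bigr).
\]
This proves \eqref{eq:fixed}.

\step{Step 4: All directions and radii.}
Let $x_0=5(d+t)$. Apply \eqref{eq:fixed} with $\rho_i=\min\{1,2^i\sqrt{x_0/n}\}$ and $x_i=x_0+i$, for all $i\ge0$ and all $u$ in a $1/4$-net of the sphere with at most $9^d$ points. The failure probability is at most $2\cdot9^d\sum_ie^{-x_i}\le\delta/2$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Given $h$, take the least $i$ with $\rho_i\ge|h|$. Both $\rho_i^2$ and $x_i/n$ are then at most $4^ix_0/n\le\max\{x_0/n,4|h|^2\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $g,g'\sim N(0,\Gi)$ be independent of each other and of $V$ and $A$. Gaussian concentration gives $\||g|\|_q\le C\sqrt{(\dw+q)/\lambda}=C\sqrt{qM_q}$. For fixed $V$ we have $\E_g|\langle V,g\rangle|^q\ge(c\sqrt q\,|V|_{\Gi})^q$. By Fubini's theorem,
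\[
c\sqrt q\,\bigl\||V|_{\Gi}\bigr\|_q\le\|\langle V,g\rangle\|_q\le a\||g|\|_q ,
\]
which proves (i). Similarly, for fixed $A$,
\[
\E_{g,g'}|A[g,g']|^q\ge(c\sqrt q)^q\,\E_{g'}|\Gamma^{-1/2}Ag'|^q\ge(c\sqrt q)^{2q}\op{\Gamma^{-1/2}A\Gamma^{-1/2}}^q .
\]
The last step projects onto a top left singular vector of $\Gamma^{-1/2}A\Gamma^{-1/2}$. Since $\|A[g,g']\|_q\le a\||g|\|_q^2$, (ii) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $q$ be the even integer in $[\dw+t+1,\dw+t+3)$. Then $q\ge t+2$, $q/n\le4\Lambda^2$ and $M_q\le2/\lambda$. It suffices to prove the three bounds in $L^q$. Indeed, by Markov's inequality each quantity exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$, and $3e^{-q}\le\delta/2$.

Let $s^i$ and $N^i$ be the values of $s$ and $N$ at $X_i$. For $I\subset\{1,\dots,n\}$ put $z_I=n^{-1}\sum_{i\in I}\Gi s^i$ and $N_I=n^{-1}\sum_{i\in I}N^i$.

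\step{Step 1: Linear statistics.}
Suppose $|w|_\Gamma\le1$. Then $\|s_w\|_2\le1$ and $|w|\le\lambda^{-1/2}$, so for $k\ge3$,
\[
\E|s_w|^k\le\|s_w\|_2\,\|s_w\|_{2k-2}^{k-1}\le(Ck/\lambda)^{(k-1)/2}.
\]
As $(k-1)/2\le k-2$ and $\lambda\le K^2$, the variable $s_w$ has parameters $(C,C/\lambda)$. By (C1), so does $H_{uv}$ for unit $u,v$. For such variables the $L^q$ bound in \eqref{eq:bern} is at most $C(\Lambda+\Lambda^2/\lambda)\le C\Lambda$.

For unit $u,v$ we have $J(\Gi s)[u,v]=s_w$ with $w=\Gi\E[sH_{uv}]$. Here $|w|_\Gamma^2=\E[s_wH_{uv}]\le C|w|_\Gamma$, so $|w|_\Gamma\le C$. Thus $N[u,v]=(H_{uv}-\E H_{uv})-s_w$ is covered by the preceding bound. So is $\langle\Gamma^{1/2}z_I,u\rangle$, with $w=\Gamma^{-1/2}u$. Lemma~\ref{lem:gauss}(i), applied to $V=\Gamma^{1/2}z_I$, now shows that for every $I$,
\begin{equation}\label{eq:partial}
\|N_I[u,v]\|_q\le C\Lambda|u||v|,\qquad\bigl\||z_I|\bigr\|_q\le C\Lambda/\sqrt\lambda=C\eps .
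\end{equation}
Taking $I=\{1,\dots,n\}$ gives the first claim. With Lemma~\ref{lem:gauss}(ii) it also gives the second.

\step{Step 2: Off-diagonal terms of $\bar Nz$.}
By Lemma~\ref{lem:gauss}(i), the third claim follows from
\begin{equation}\label{eq:quad}
\|\bar N[u,z]\|_q\le C\Lambda\eps\qquad\text{for every unit vector }u .
\end{equation}
We have $\bar N[u,z]=n^{-2}\sum_{i,j}N^i[u,\Gi s^j]$. The sum over $i\ne j$ equals four times the average of $N_I[u,z_{I^c}]$ over all subsets $I$. For each $I$, the matrix $N_I$ is independent of $z_{I^c}$. Conditioning on $z_{I^c}$ and using \eqref{eq:partial} gives $\|N_I[u,z_{I^c}]\|_q\le C\Lambda\eps$. By Minkowski's inequality, the off-diagonal sum obeys \eqref{eq:quad}.

\step{Step 3: Diagonal terms.}
Let $\zeta=N[u,\Gi s]$. For every $w$,
\[
\E[s_wN]=J(w)-J(\Gi\Gamma w)=0 .
\]
Hence $\E\zeta=0$. By \eqref{eq:J} and (C2),
\[
|\zeta|\le|Hu|_{\Gi}|s|_{\Gi}+|s_u|+C\lambda^{-1/2}|s|_{\Gi}^2 .
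\]
For $2\le k\le q$, Lemma~\ref{lem:gauss}(i) at exponent $2k$ and (C1) give
\[
\bigl\||s|_{\Gi}\bigr\|_{2k}\le C\sqrt{q/\lambda},\qquad\bigl\||Hu|_{\Gi}\bigr\|_{2k}\le C\sqrt{kq/\lambda}.
\]
Therefore $\|\zeta\|_k\le a\sqrt k$ for $2\le k\le q$, where $a=Cq\lambda^{-3/2}$.

Let $\zeta_i$ be the value of $\zeta$ at $X_i$, and let $\xi_i$ be independent random signs. Symmetrization gives $\|\sum_i\zeta_i\|_q\le2\|\sum_i\xi_i\zeta_i\|_q$. The expansion of $\E(\sum_i\xi_i\zeta_i)^q$ has nonnegative coefficients and involves only even moments of $\zeta$ of order at most $q$. Each of these is at most the corresponding moment of $N(0,Ca^2)$. Comparison with a Gaussian sum yields
\[
n^{-2}\Bigl\|\sum_i\zeta_i\Bigr\|_q\le Cn^{-2}a\sqrt{nq}\le C\Bigl(\frac q{n\lambda}\Bigr)^{3/2}\le C\eps^3\le C\Lambda\eps ,
\]
because $\eps^2=\Lambda^2/\lambda\le\Lambda$. This proves \eqref{eq:quad}.
\end{proof}

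\subsection*{(c) Remark}
Gaussian averaging, used in Lemma~\ref{lem:gauss}, is a standard way to compare weak and strong moments; see \cite{ln} for general norms. The decoupling by subsets in Lemma~\ref{lem:noise} is as in \cite[Section~6.1]{versh}. Orthogonality to the score is essential in Step~3. With $H+\Gamma$ in place of $N$, the diagonal could have mean of order $d/n$ in a weak direction, which can be far larger than $\Lambda\eps$.

\section*{Theorem \ref{thm:main}: Above the Threshold}
\subsection*{(a) Setting}

We work on the intersection of the events of Lemmas~\ref{lem:unif} and~\ref{lem:noise}, which has probability at least $1-\delta$. By hypothesis $\eps/\sqrt\lambda\le1/C_0$. We choose $C_0$ last, and no other constant depends on it.

Since $\nabla^2L(h)=-\En H(h)$ and $(\En-\E)H=\bar N+J(z)$, Lemmas~\ref{lem:pop} and~\ref{lem:unif} and (C2) give, for $|h|<1$,
\begin{equation}\label{eq:hess}
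\nabla^2L(h)=\Gamma-\bar N-J(z)+\cT(h)+R(h),\qquad\op{R(h)}\le C(|h|^2+\eps^2).
\end{equation}

\subsection*{(b) Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)--(c)}]
\step{Step 1: The point $z$ is nearly stationary.}
For large $C_0$ we have $|z|<1$. Integrate \eqref{eq:hess} along $[0,z]$ and use $\nabla L(0)=-\Gamma z$. For every $u$,
\[
\langle\nabla L(z),u\rangle=-\bar N[z,u]-J(z)[z,u]+\tfrac12\cT(z)[z,u]+O(\eps^3|u|).
\]
By \eqref{eq:T},
\[
\tfrac12\cT(z)[z,u]=J(z)[z,u]+\tfrac12\E[s_u(H_{zz}+s_z^2)] .
\]
The terms $J(z)[z,u]$ cancel. By (C3), the last expectation is $O(|u|_\Gamma|z|^2)$. Also $\eps^3|u|\le\eps^2|u|_\Gamma$. Lemma~\ref{lem:noise} therefore gives, for a constant $C_3\ge1$,
\begin{equation}\label{eq:grad}
|z|\le C_3\eps,\qquad|\nabla L(z)|_{\Gi}\le C_3\eps^2 .
\end{equation}

\step{Step 2: A curvature estimate.}
By \eqref{eq:T} and \eqref{eq:hess},
\[
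\nabla^2L(h)[u,u]-|u|_\Gamma^2=-\bar N[u,u]+J(h-z)[u,u]+\E[s_u(2H_{uh}+s_us_h)]+R(h)[u,u].
\]
In absolute value, the four terms are at most constants times
\[
\frac{\eps}{\sqrt\lambda}|u|_\Gamma^2,\qquad|h-z|_\Gamma|u|^2,\qquad|u|_\Gamma|u||h|,\qquad(|h|^2+\eps^2)|u|^2 .
\]
Use $|u|\le|u|_\Gamma/\sqrt\lambda$ in the last two, and enlarge $C_3$. For $|h|\le\sqrt\lambda/(2K)$ and all $u$,
\begin{equation}\label{eq:curv}
\bigl|\nabla^2L(h)[u,u]-|u|_\Gamma^2\bigr|\le C_3\frac{\eps+|h|}{\sqrt\lambda}|u|_\Gamma^2+C_3|h-z|_\Gamma|u|^2 .
\end{equation}

\step{Step 3: A stationary point near $z$.}
Let $\mathcal U=\{h:|h-z|_\Gamma\le5C_3\eps^2\}$ and $C_1=6C_3$. On $\mathcal U$ we have $|h|\le C_3\eps+5C_3\eps^2/\sqrt\lambda\le C_1\eps$. For large $C_0$, the bound \eqref{eq:curv} applies there and gives
\begin{equation}\label{eq:onU}
\bigl|\nabla^2L(h)[u,u]-|u|_\Gamma^2\bigr|\le C\frac{\eps}{\sqrt\lambda}|u|_\Gamma^2\le\frac12|u|_\Gamma^2\qquad(h\in\mathcal U).
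\end{equation}
On the boundary of $\mathcal U$, Taylor's formula and \eqref{eq:grad} yield
\[
L(h)-L(z)\ge-5C_3^2\eps^4+\tfrac{25}{4}C_3^2\eps^4>0 .
\]
So $L$ has a stationary point $\hat\theta$ in the interior of $\mathcal U$. It satisfies $|\hat\theta|\le C_1\eps$ and $|\hat\theta-z|_\Gamma\le C_1\eps^2$.

\step{Step 4: Strong convexity along rays.}
Let $|h|\le\sqrt\lambda/(2K)$. Put $\Delta=h-\hat\theta$, $h_\tau=\hat\theta+\tau\Delta$ and $f(\tau)=L(h_\tau)$ for $\tau\in[0,1]$. Both $|h_\tau|$ and $|\Delta|$ are at most $|h|+C_1\eps$. Moreover, by (C2),
\[
|h_\tau-z|_\Gamma|\Delta|^2\le\bigl(5C_3\eps^2+|\Delta|_\Gamma\bigr)|\Delta|^2
\le\Bigl(\frac{5C_3\eps^2}{\lambda}+\frac{|\Delta|}{\sqrt\lambda}\Bigr)|\Delta|_\Gamma^2 .
\]
Thus \eqref{eq:curv} with $u=\Delta$ gives, for a constant $C_2$,
\begin{equation}\label{eq:ray}
\bigl|f''(\tau)-|\Delta|_\Gamma^2\bigr|\le\eta|\Delta|_\Gamma^2,\qquad\eta=C_2\frac{\eps+|h|}{\sqrt\lambda}.
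\end{equation}
Set $c_0=\min\{1/(2K),1/(4C_2)\}$. Take $C_0\ge\max\{4C_2,4C_1/c_0\}$, and large enough for Steps 1 and 3. Then $\eta\le1/2$ on $B_r$ and $C_1\eps\le r/4$.

Let $h\in B_r$. Since $f'(0)=0$, \eqref{eq:ray} implies
\begin{equation}\label{eq:onepoint}
L(h)-L(\hat\theta)\ge\tfrac14|\Delta|_\Gamma^2,\qquad\langle\nabla L(h),\Delta\rangle\ge\tfrac12|\Delta|_\Gamma^2 .
\end{equation}
Hence $\hat\theta$ is the minimizer and the only stationary point in $B_r$. This proves (a).

\step{Step 5: The PL inequality and its constant.}
Expanding $f$ about $\tau=1$ and using \eqref{eq:ray},
\[
L(h)-L(\hat\theta)\le\langle\nabla L(h),\Delta\rangle-\frac{1-\eta}{2}|\Delta|_\Gamma^2\le\frac{|\nabla L(h)|_{\Gi}^2}{2(1-\eta)} .
\]
Since $|\nabla L|^2\ge\lambda|\nabla L|_{\Gi}^2$ and $\eps\sqrt\lambda=\Lambda$, inequality \eqref{eq:PL} holds with $\mu=\lambda/2$ on $B_r$ and with $\mu=\lambda-C\Lambda$ on $B_{2C_1\eps}$.

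Conversely, let $h\to\hat\theta$ along a bottom eigenvector of the positive definite matrix $\nabla^2L(\hat\theta)$. This shows that any admissible $\mu$ is at most $\lambda_{\min}(\nabla^2L(\hat\theta))$. By \eqref{eq:onU}, applied to a bottom eigenvector of $\Gamma$, that eigenvalue is at most $\lambda+C\Lambda$. This proves (b).

\step{Step 6: Gradient descent.}
For $h\in B_r$ we have $\nabla L(h)=\int_0^1\nabla^2L(h_\tau)\Delta\,d\tau$. In \eqref{eq:hess}, the matrices $J(z)$, $\cT(h_\tau)$ and $R(h_\tau)$ have norm at most $C\sqrt\lambda$. Also $|(\Gamma-\bar N)\Delta|\le C|\Delta|_\Gamma$ by Lemma~\ref{lem:noise} and (C2). Hence $|\nabla L(h)|\le C_4|\Delta|_\Gamma$ for a constant $C_4\ge K$. For $\gamma\le c_1:=1/(2C_4^2)$, \eqref{eq:onepoint} gives
\[
|\Delta-\gamma\nabla L(h)|^2\le|\Delta|^2-\gamma|\Delta|_\Gamma^2+\gamma^2C_4^2|\Delta|_\Gamma^2\le(1-\gamma\lambda/2)|\Delta|^2 .
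\]
A starting point in $B_{r/2}$ is within $3r/4$ of $\hat\theta$. By induction so is every iterate, and the iterates therefore stay in $B_r$. This proves (c).
\end{proof}

\section*{Theorem \ref{thm:prob} and Theorem \ref{thm:main}(e)}
\subsection*{(a) Setting}

After a rotation, $\Gamma=\diag(\lambda_1,\dots,\lambda_d)$. Let $S=\diag(1,\dots,1,-1)$ and $Q(\theta)=\frac12\theta^\top S\theta$. For $\kappa\in(0,1]$ consider
\[
P_\theta=N(F(\theta),I_{d+1}),\qquad F(\theta)=\bigl(\Gamma^{1/2}\theta,\ \kappa Q(\theta)\bigr),\qquad\theta^*=0 .
\]
The Fisher matrix at $0$ is $\Gamma$. Up to a term free of $\theta$, the loss is $\frac12|F(\theta)|^2-\langle X,F(\theta)\rangle$. On $B_1$, its first three derivatives along a unit vector $u$ are bounded in absolute value by an absolute constant plus $|\langle X,(\Gamma^{1/2}u,0)\rangle|+|X^{(d+1)}|$, where $X^{(j)}$ is the $j$th coordinate. So (H1)--(H3) hold with an absolute constant $K_0$.

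For independent standard normal variables $g_0,\dots,g_d$, the risk is, up to a constant,
\[
L(\theta)=\tfrac12|\theta-z|_\Gamma^2+\tfrac12(\kappa Q(\theta)-y)^2,\qquad z_j=\frac{g_j}{\sqrt{n\lambda_j}},\quad y=\frac{g_0}{\sqrt n}.
\]
Define
\[
\beta=\frac{\kappa}{\lambda\sqrt n},\qquad w_j=\frac{\lambda}{\lambda_j},\qquad U=\beta g_0+\frac{\beta^2g_d^2}{2},\qquad V=\frac{\beta^2}{18}\sum_{j<d}w_jg_j^2 ,
\]
and let $\mathcal F=\{U\le2,\ V-U>2\}$.

\subsection*{(b) Proof}

\begin{proof}
Steps 1--3 show that the sample is almost surely unstable on $\mathcal F$.

\step{Step 1: A scalar equation for the stationary points.}
We use a multiplier, as for the generalized trust-region problem \cite{more}. A point $\theta\in\R^d$ is stationary exactly when
\[
(\Gamma+mS)\theta=\Gamma z,\qquad m=\kappa^2Q(\theta)-\kappa y .
\]
Almost surely all $z_j$ are nonzero. Then $\Gamma+mS$ must be invertible, and $\theta=\theta(m)$, where
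\[
\theta_j(m)=\frac{\lambda_jz_j}{\lambda_j+m}\quad(j<d),\qquad\theta_d(m)=\frac{\lambda z_d}{\lambda-m}.
\]
The stationary points thus correspond to the zeros of the rational function
\[
\phi(m)=\kappa^2Q(\theta(m))-m-\kappa y .
\]
Given $z$, the function $\phi+\kappa y$ has finitely many critical values, and $y$ has a density. So all zeros are almost surely simple.

\step{Step 2: A direction of negative curvature.}
At $m=2\lambda$ we have $|\theta_d|=|z_d|$, and $|\theta_j|\ge|z_j|/3$ for $j<d$. Hence $\phi(2\lambda)\ge\lambda(V-U-2)>0$ on $\mathcal F$. The function $\phi$ is continuous on $(\lambda,\infty)$ and tends to $-\infty$ as $m\to\infty$. Its largest zero $m^\dagger$ therefore satisfies $m^\dagger>2\lambda$ and $\phi'(m^\dagger)<0$.

Put $\theta^\dagger=\theta(m^\dagger)$, $A=\Gamma+m^\dagger S$ and $v=\kappa S\theta^\dagger$. Differentiation gives $\nabla^2L(\theta^\dagger)=A+vv^\top$ and $\phi'(m^\dagger)=-(1+v^\top A^{-1}v)$. Exactly one diagonal entry of $A$ is negative, so
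\[
\det\nabla^2L(\theta^\dagger)=-\phi'(m^\dagger)\det A<0 .
\]
Thus $\theta^\dagger$ is not a local minimum.

\step{Step 3: Every other stationary point is farther from $\theta^*$.}
Let $m<m^\dagger$ be another zero. If $m\le0$, then $|\theta_d(m)|\le|z_d|$, and so
\[
m\ge-\kappa^2z_d^2/2-\kappa y=-\lambda U\ge-2\lambda .
\]
In all cases $|m|<m^\dagger$, which gives $|\theta_j(m)|\ge|\theta_j^\dagger|$ for $j<d$. On the other hand, $m<m^\dagger$ means $Q(\theta(m))<Q(\theta^\dagger)$. Together these force $|\theta_d(m)|>|\theta_d^\dagger|$, and hence $|\theta(m)|>|\theta^\dagger|$.

Suppose the sample were stable, with radius $\rho$ and minimizer $\hat\theta$. Then $\hat\theta$ is stationary, so $|\theta^\dagger|\le|\hat\theta|<\rho$. By \eqref{eq:PL}, the interior point $\theta^\dagger$ also minimizes $L$ over $B_\rho$. This contradicts Step~2. We conclude that $\mathfrak p(n,\Gamma)\ge\Pbb(\mathcal F)$ for every choice $0<\beta\le1/(\lambda\sqrt n)$.

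\step{Step 4: The three probability bounds.}
Suppose $n\lambda^2\le\dw/400$, and take $\beta=20/\sqrt{\dw}$. We may assume $\dw\ge2$, since the first bound is otherwise trivial. Then $W:=\sum_{j<d}w_j=\dw-1\ge\dw/2$. By \cite[Lemma~1]{lm},
\[
\Pbb\Bigl(\sum_{j<d}w_j(g_j^2-1)\le-2\Bigl(x\sum_{j<d}w_j^2\Bigr)^{1/2}\Bigr)\le e^{-x}.
\]
Take $x=W/16$ and use $w_j\le1$. This gives $V\ge\beta^2W/36\ge400/72>4$, except with probability at most $e^{-\dw/32}$. Also
\[
\Pbb(U>2)\le\Pbb(g_0>1/\beta)+\Pbb(g_d^2>2/\beta^2)\le3e^{-\dw/800}.
\]
The first bound follows.

For arbitrary $n$ take $\beta=\min\{1,1/(\lambda\sqrt n)\}$. If $|g_d|\le1$ and $g_0<-3/\beta$, then $U<-2$ and $\mathcal F$ holds. Since $\Pbb(g_0<-x)\ge ce^{-x^2}$ for $x\ge0$, and $\beta^{-2}\le1+n\lambda^2$, the second bound follows. The third is Theorem~\ref{thm:main}(a),(b) with $t=n\lambda^2/(2C_0^2)$.

\step{Step 5: Theorem~\ref{thm:main}(e).}
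The hypothesis reads $n\lambda^2\le(\dw+t)/900$. If $\dw\ge\max\{t,2000\}$, then $n\lambda^2\le\dw/400$, and the first construction fails with probability at least $1-4e^{-5/2}>1/2$. Otherwise $9n\lambda^2\le t/50+20$, and the second construction fails with probability at least $ce^{-20}\delta^{1/50}$. Both values exceed $\delta$ when $\delta\le\delta_0$, for a small absolute constant $\delta_0$.
\end{proof}

\section*{Proposition \ref{prop:minimax} and Theorem \ref{thm:main}(d)}
\subsection*{(a) Setting}

We use the van Trees inequality \cite{gl}. Consider a scalar parameter in $[-\tau,\tau]$, with densities that are absolutely continuous in the parameter, centered scores, and Fisher information at most $\mathcal I$. Under the prior density $\tau^{-1}\cos^2(\pi x/2\tau)$, every estimator has Bayes squared error at least $(\mathcal I+\pi^2/\tau^2)^{-1}$.

\subsection*{(b) Proof}

\begin{proof}
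Work in an eigenbasis of $\Gamma$, with $\theta^*=0$. Give the coordinates independent priors of the above form, with $\tau_j^2=\rho^2/(\lambda_j\tr\Gi)$. Since $\sum_j\tau_j^2=\rho^2$, the prior is supported in $B_\rho$. Condition on all coordinates but the $j$th. By Lemma~\ref{lem:pop}, the information in the sample about $\theta_j$ is at most $n(1+C\rho/\sqrt\lambda)^2\lambda_j$. The Bayes risk for that coordinate is therefore at least
\[
\frac1{\lambda_j}\Bigl[n\Bigl(1+\frac{C\rho}{\sqrt\lambda}\Bigr)^2+\frac{\pi^2\tr\Gi}{\rho^2}\Bigr]^{-1}.
\]
Summing over $j$ proves the proposition. If $\lambda\le\sqrt{\dw/n}$, then $n/\tr\Gi\le1/\lambda\le1/r^2$, and the choice $\rho=r$ gives (d).
\end{proof}

\section*{Proposition \ref{prop:limits}}

\begin{proof}
Take $\Gamma$ diagonal, $\theta^*=0$ and $P_\theta=N(F(\theta),I_d)$ for the quadratic maps $F$ below. The assumptions are verified as for Theorem~\ref{thm:prob}, after enlarging $K_0$ if necessary. Up to a constant, $L(\theta)=\frac12|F(\theta)-y|^2$ with $y\sim N(0,I/n)$.

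(i) Let $F(\theta)=\Gamma^{1/2}\theta-\frac12\theta_d^2e_d$. Then $F(2\sqrt\lambda e_d)=F(0)$. The Jacobian of $F$ is invertible at $\hat\theta$, because $|\hat\theta_d|<\sqrt\lambda$. Stationarity therefore gives $F(\hat\theta)=y$. Replace the last coordinate of $\hat\theta$ by $\sqrt\lambda$. The new point lies in $B_{2\sqrt\lambda}$ and is stationary. Its risk is strictly larger, since $\sqrt\lambda$ is the unique maximizer of $x\mapsto\sqrt\lambda x-x^2/2$. This violates \eqref{eq:PL}.

(ii) Let $F(\theta)=\Gamma^{1/2}\theta+\frac12\theta_d^2e_1$ and $\rho=\frac12\sqrt{d/n}$. Then
\[
\partial_d^2L(-\rho e_1)=\lambda-\rho-y_1\le-\tfrac14\sqrt{d/n}-y_1 .
\]
The right side has negative mean, and it is negative with probability at least $1-e^{-d/32}$.
\end{proof}

\section*{Examples B and C}

Let $\varphi$ be the standard normal density. In both examples $\partial_u\E_\theta f=\E[fs_u]$ at $\theta^*$ for every polynomial $f$. By (C3),
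\begin{equation}\label{eq:info}
|\partial_u\E_\theta f|\le|u|_\Gamma\|f\|_2 .
\end{equation}

\paragraph{Example B.}
With $\psi(y)=\log(1+e^y)$,
\[
\log p_\theta(x)=\log\varphi(x)+\psi\bigl(a+\langle m,x\rangle-|m|^2/2\bigr)-\psi(a).
\]
The first three derivatives of $\psi$ are bounded. So on $B_1$, the $k$th derivative of $\ell$ along a unit vector $u=(u_0,v)$ is at most $C(1+|\langle v,x\rangle|)^k$ in absolute value. As $\langle v,X\rangle$ is sub-Gaussian, (H1)--(H3) hold with an absolute $K$.

The derivative along $u$ of $\E_\theta X=wm$ at $\theta^*$ is $b=u_0\alpha e_1/4+v/2$. For $f(x)=x_1^2-1$, the derivative of $\E_\theta f=wm_1^2$ is $2\alpha b_1-u_0\alpha^2/4$. By \eqref{eq:info}, $|b|+\alpha^2|u_0|\le C|u|_\Gamma$. Hence $|u|\le C\alpha^{-2}|u|_\Gamma$, that is, $\lambda\ge c\alpha^4$. On the hyperplane $u_0=0$ we have $|u|=2|b|\le C|u|_\Gamma$, so $\lambda_{d-1}\ge c$ by the Courant--Fischer theorem.

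For the upper bound on $\lambda$ take $u=(4,-2\alpha e_1)$. At $\theta^*$,
\[
\partial_up_\theta(x)=\varphi(x)\Bigl[e^{\alpha x_1-\alpha^2/2}\bigl(1-\alpha(x_1-\alpha)\bigr)-1\Bigr].
\]
The bracket and its derivative in $\alpha$ vanish at $\alpha=0$, so its $L^2(\varphi)$ norm is at most $C\alpha^2$. Since $p_{\theta^*}\ge\varphi/2$, we get $\lambda\le C\alpha^4$. Consequently $\dw\le1+Cd\alpha^4$.

\paragraph{Example C.}
Here $\log p_\theta(x)=\log\varphi(x)-|\theta|^2/2+\log\cosh\langle\theta,x\rangle$, and the assumptions follow in the same way. Let $e=\theta^*/\alpha$. For a unit vector $u$ take $f(x)=\langle x,u\rangle\langle x,e\rangle$. At $\theta^*$ we have $\partial_u\E_\theta f=\alpha(1+\langle u,e\rangle^2)\ge\alpha$ and $\|f\|_2\le C$. By \eqref{eq:info}, $\lambda\ge c\alpha^2$.

\end{document}
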